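\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\KA}{K_{\mathrm{Airy}}}

\begin{document}
\parskip 6pt

\begin{center}
  {\Large\textbf{Hook Vicious Walkers and Laplace's Method}}

  \vspace{12pt}
  Claude. Autonomous unpublished manuscript

  \vspace{18pt}
  \underline{\textsf{ABSTRACT}}
\end{center}

We give a short proof of the Tracy--Widom limit found by Hikami and Imamura
for the first walker in their vicious walker model. The assumptions are
theirs: the weight $0<t<1$ and the ratios of the numbers $M_1,N_1,M_2,N_2$ of
time steps are fixed as $N_2\to\infty$, and either $N_1>0$ or
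$M_1>t^2(M_2+N_2)$. Starting from Okounkov's determinantal formula, we take
the limit of exponential moments instead of the limit of the kernel. The phase
is then a rational function with an ordinary saddle point, and one elementary
inequality on a circle controls it for all these parameters.

\section{Introduction}

Fisher's vicious walkers~\cite{Fisher} are counted by Young
tableaux~\cite{GOV}. Like random permutations~\cite{BDJ} and several growth
models~\cite{Joh00,GTW}, they have fluctuations of order $N^{1/3}$ governed by
the edge distributions of random matrix theory~\cite{TW94,Baik}. Hikami and
Imamura~\cite{HI} introduced walkers with two kinds of time steps, which are
counted by hook Young tableaux~\cite{BerReg} and realize a measure of Baik and
Rains~\cite{BR}. The walkers move right during $M_1$ normal and $N_1$ super
steps, and return during $M_2$ normal and $N_2$ super steps. Each unit move
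has weight $t\in(0,1)$. Fix $t$ and the nonnegative ratios
\begin{equation*}
  m_1=M_1/N_2,\qquad n_1=N_1/N_2,\qquad m_2=M_2/N_2,
\end{equation*}
and assume that
\begin{equation}
  \label{hyp}
  n_1>0, \qquad\text{or}\qquad n_1=0\ \text{ and }\ m_1>t^2(1+m_2).
\end{equation}
The main result of Ref.~\citen{HI} is that the distance $L_1$ covered by the
first walker on its way out satisfies
\begin{equation}
  \label{main}
  \lim_{N_2\to\infty}
  \Prob\biggl(\frac{L_1-c\,N_2}{\sigma\,N_2^{1/3}}\le s\biggr)=F_2(s),
\end{equation}
where $F_2$ is the GUE Tracy--Widom distribution and $c,\sigma$ are the
constants in eq.~\eqref{constants} below.

The derivation in Ref.~\citen{HI} passes from a Toeplitz to a Fredholm
determinant, and follows two steepest descent curves through a double saddle
point. For the proof of convergence it refers to the method of
Ref.~\citen{GTW}. Estimates of this kind were carried out by Tracy and
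Widom~\cite{TW04} for the shifted Schur measure, and applied by
Matsumoto~\cite{Mat} to measures with one hook Schur factor (see also
Ref.~\citen{GJZ}). They require the global shape of both curves, and further
bounds, with moving saddle points, on the tail of the kernel. For certain
Schur measures with two equal factors the curves can be replaced by
circles~\cite{BB,BBW}. This rests on the generating function of the kernel
having constant modulus on a circle, which is not so in general here.

In this paper we prove eq.~\eqref{main} in the whole range~\eqref{hyp} without
any asymptotics of the kernel. We compute the Laplace transforms of the
correlation functions, and they converge by the ordinary Laplace method. The
use of moments to reach the edge is not new. It goes back to
Soshnikov~\cite{Sos} and Okounkov~\cite{Ok00}, and the transforms of the Airy
correlations were computed in Ref.~\citen{Ok02}. Contour integrals of the type
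we use were obtained from difference operators in Refs.~\citen{BC,Agg}. The
work closest to ours in method is that of Ahn~\cite{Ahn}, who derived the Airy
point process from such integrals and a Gaussian saddle point, for sums of
random matrices and for tensor products. What we add is the observation that,
for the hook model, the signs of the residues of the phase reduce the global
analysis to the identity~\eqref{identity}. No asymptotic result of the above
papers is used.

We fix some notation. For a power series $H(z)=\sum_{n\ge0}h_nz^n$ with
$h_0=1$ we put
\begin{equation*}
  s_{\mu/\kappa}[H]=\det\bigl(h_{\mu_i-\kappa_j-i+j}\bigr),
  \qquad s_\mu[H]=s_{\mu/\emptyset}[H].
\end{equation*}
These specialized Schur functions obey the branching
rule~\cite[\S I.5]{Mac}
\begin{equation}
  \label{branch}
  s_\mu[H\,\widetilde H]=\sum_\kappa s_\kappa[H]\,s_{\mu/\kappa}[\widetilde H].
\end{equation}
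For $\widetilde H=1+tz$ (resp.\ $\widetilde H=(1-tz)^{-1}$) the last factor is
$t^{|\mu|-|\kappa|}$ if $\mu/\kappa$ is a vertical (resp.\ horizontal) strip,
and is zero otherwise. The Tracy--Widom distribution~\cite{TW94} is the
Fredholm series
\begin{equation}
  \label{F2}
  F_2(s)=\sum_{k=0}^\infty(-1)^kf_k(s),\qquad
  f_k(s)=\frac1{k!}\int_{(s,\infty)^k}
  \det\bigl(\KA(x_a,x_b)\bigr)_{a,b=1}^k\,\dd x,
\end{equation}
with $f_0=1$ and
\begin{equation}
  \label{Airykernel}
  \KA(x,y)=\int_0^\infty\Ai(x+l)\Ai(y+l)\,\dd l .
\end{equation}
The determinants are Gram determinants, so they are nonnegative, and
Hadamard's inequality gives $f_k\le f_1^{\,k}/k!$. The series therefore
converges.

The plan of the paper is the following. Section~\ref{sec:walker} recalls the
model. In section~\ref{sec:moments} we compute the exponential moments of the
walkers and those of the Airy kernel. Section~\ref{sec:scaling} proves
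eq.~\eqref{main}. In section~\ref{sec:cases} we evaluate the constants in three
examples, and the last section compares the proof with the earlier ones.

\section{Vicious Walkers}
\label{sec:walker}

The walker $P_j$, $j\ge1$, starts at the site $-j$. The walkers keep their
order and only finitely many of them move, so at each time their displacements
form a partition. In a \emph{normal} step each walker stays or moves one unit
to the right. This adds a vertical strip to the partition. In a \emph{super}
step each walker may move any distance to the right, but for $j\ge2$ the
walker $P_j$ must remain strictly to the left of the previous position of
$P_{j-1}$. This adds a horizontal strip.

The outward trip has $M_1$ normal and $N_1$ super steps, and ends with
displacements $L=(L_1,L_2,\dots)$. The return trip, read backward in time, is
a walk of the same kind with $M_2$ normal and $N_2$ super steps which also ends
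at $L$. The probability of a round trip is proportional to $t^{2|L|}$.
Applying eq.~\eqref{branch} once for each time step, we get
\begin{equation}
  \label{measure}
  \Prob(L=\mu)=\frac1Z\,s_\mu[H_1]\,s_\mu[H_2],\qquad
  H_\nu(z)=\frac{(1+tz)^{M_\nu}}{(1-tz)^{N_\nu}} .
\end{equation}
By the Cauchy identity,
$Z=(1+t^2)^{M_1N_2+M_2N_1}(1-t^2)^{-M_1M_2-N_1N_2}$. The number
$t^{-|\mu|}s_\mu[H_\nu]$ counts the $(M_\nu,N_\nu)$-hook tableaux of the
conjugate shape $\lambda=\mu'$. Thus eq.~\eqref{measure} is the measure of
Ref.~\citen{HI}, with $L_1=\ell(\lambda)$.

\section{Exponential Moments and Cauchy Determinant}
\label{sec:moments}

Put $X_j=L_j-j+1$, so that $L_1=X_1>X_2>\cdots$, and
\begin{equation}
  \label{J}
  J(z)=\frac{H_2(z)}{H_1(1/z)}
  =\frac{(1+tz)^{M_2}\,(1-t/z)^{N_1}}{(1-tz)^{N_2}\,(1+t/z)^{M_1}} .
\end{equation}
We write $J_n$ and $\widehat J_n$ for the Laurent coefficients of $J$ and
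$1/J$ in the annulus $t<|z|<1/t$. Eq.~\eqref{measure} is a Schur measure, and
Okounkov's formula~\cite[Theorem 1 and Corollary 1]{Ok01} states that for
distinct integers $x_1,\dots,x_k$
\begin{equation}
  \label{Okounkov}
  \begin{gathered}
    \Prob\bigl(\{x_1,\dots,x_k\}\subset\{X_1,X_2,\dots\}\bigr)
    =\det\bigl(K(x_a,x_b)\bigr)_{a,b=1}^k,\\
    K(x,y)=\sum_{l=0}^\infty J_{x+l}\,\widehat J_{-y-l}.
  \end{gathered}
\end{equation}
This is an algebraic identity which holds for every Schur measure. In our case
both sides are power series in $t$ that converge for $|t|<1$.

We now sum it against exponentials. Let $1<q<1/t$. Multiplication of the
Laurent series of $J(qz)$ and $1/J(z/q)$ gives
\begin{equation}
  \label{Parseval}
  \sum_{x\in\mathbb Z}q^{2x}\,J_{x+l}\,\widehat J_{-x-l'}
  =\oint_{|z|=1}\frac{J(qz)}{J(z/q)}\,(qz)^{-l}\,(z/q)^{l'}\,
  \frac{\dd z}{2\pi\ii\,z}.
\end{equation}
The sum of the absolute values of the terms on the left is at most
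$q^{-l-l'}\sum_n|J_n|q^n\sum_n|\widehat J_n|q^{-n}$, which is $O(q^{-l-l'})$.
This justifies the interchanges of sums that follow. Expand the determinant as
\begin{equation}
  \label{expand}
  \det\bigl(K(x_a,x_b)\bigr)
  =\sum_{w\in S_k}\sgn w\sum_{l_1,\dots,l_k\ge0}\
  \prod_{a=1}^kJ_{x_a+l_a}\,\widehat J_{-x_a-l_{w^{-1}(a)}} ,
\end{equation}
multiply by $\prod_aq_a^{2x_a}$ with $1<q_a<1/t$, and sum over each $x_a$ by
eq.~\eqref{Parseval}. The index $l_a$ then occurs only in the factor
$\bigl(z_{w(a)}/(q_aq_{w(a)}z_a)\bigr)^{l_a}$. Summing these geometric series,
and noting that the determinant vanishes when two of the $x_a$ coincide, we
find
\begin{equation}
  \label{moment}
  \mathbb E\sum_{\substack{j_1,\dots,j_k\\ \text{distinct}}}\
  \prod_{a=1}^kq_a^{2X_{j_a}}
  =\oint\!\cdots\!\oint
  \det\biggl(\frac1{z_a-z_b/(q_aq_b)}\biggr)_{a,b=1}^k\
  \prod_{a=1}^k\frac{J(q_az_a)}{J(z_a/q_a)}\,\frac{\dd z_a}{2\pi\ii},
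\end{equation}
where every contour is the unit circle.

The same computation applies to the Airy kernel (cf.\ Ref.~\citen{Ok02}). For
$\tau>0$ the Airy integral can be written as
\begin{equation*}
  \ee^{\tau x}\Ai(x+l)=\int_{\mathbb R}
  \ee^{(\tau+\ii u)^3/3-l(\tau+\ii u)}\,\ee^{-\ii ux}\,\frac{\dd u}{2\pi},
\end{equation*}
so Plancherel's theorem gives the counterpart of eq.~\eqref{Parseval},
\begin{equation*}
  \int_{\mathbb R}\ee^{2\tau x}\Ai(x+l)\Ai(x+l')\,\dd x
  =\int_{\mathbb R}\ee^{2\tau^3/3-2\tau u^2}\,
  \ee^{-l(\tau+\ii u)-l'(\tau-\ii u)}\,\frac{\dd u}{2\pi}.
\end{equation*}
By the Cauchy--Schwarz inequality, the integrand on the left has $L^1$ norm
$O(\ee^{-\tau(l+l')})$. We may therefore insert eq.~\eqref{Airykernel} in the
determinant, expand as in eq.~\eqref{expand}, and integrate first over the
$x_a$ and then over the $l_a$. For $\tau_1,\dots,\tau_k>0$ the result is
\begin{multline}
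  \label{Airymoment}
  \int_{\mathbb R^k}\ee^{2\sum_a\tau_ax_a}
  \det\bigl(\KA(x_a,x_b)\bigr)_{a,b=1}^k\,\dd x\\
  =\int_{\mathbb R^k}
  \det\biggl(\frac1{\tau_a+\tau_b+\ii(u_a-u_b)}\biggr)_{a,b=1}^k\
  \prod_{a=1}^k\ee^{2\tau_a^3/3-2\tau_au_a^2}\,\frac{\dd u_a}{2\pi}.
\end{multline}

\section{Scaling Limit}
\label{sec:scaling}

We assume~\eqref{hyp} and show that eq.~\eqref{moment}, suitably scaled, tends
to eq.~\eqref{Airymoment}. For $q$ close to $1$ the ratio $J(qz)/J(z/q)$ is
governed by the logarithmic derivative
\begin{equation}
  \label{g}
  g(z)=\frac{z\,J'(z)}{N_2\,J(z)}
  =\frac{m_1t}{z+t}+\frac{n_1t}{z-t}+\frac{m_2tz}{1+tz}+\frac{tz}{1-tz}.
\end{equation}
We have $g(z)=m_2-1+\sum_p\alpha_p/(z-p)$, where
\begin{equation*}
  \alpha_{-t}=m_1t,\qquad \alpha_t=n_1t,\qquad
  \alpha_{-1/t}=-m_2/t,\qquad \alpha_{1/t}=-1/t,
\end{equation*}
and terms with $\alpha_p=0$ are omitted. We set $I=(t,1/t)$ if $n_1>0$, and
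$I=(0,1/t)$ if $n_1=0$.

\paragraph{An inequality on circles.}
Let $A\in(-1/t,-t)$ and $B\in I$, and let $z$ lie on the circle with diameter
$[A,B]$. For a pole $p$, the point $\zeta=1/(z-p)$ lies on the circle whose
diameter has the real endpoints $A'=1/(A-p)$ and $B'=1/(B-p)$. The equation of
that circle is $B'-\re\zeta=|\zeta-B'|^2/(B'-A')$. Multiplying by $\alpha_p$
and summing over $p$, we obtain
\begin{equation}
  \label{identity}
  g(B)-\re g(z)=\frac{|z-B|^2}{B-A}\,
  \sum_p\alpha_p\,\frac{p-A}{B-p}\,\frac1{|z-p|^2}.
\end{equation}
The poles between $A$ and $B$ have positive residues, and the others have
negative residues. Hence \emph{every term of the sum is positive}. We keep only
the term $p=1/t$. There $\alpha_p(p-A)/(B-p)\ge1/t$, while $B-A$ and $|z-p|$
are at most $2/t$. Therefore
\begin{equation}
  \label{key}
  \re g(z)\le g(B)-\frac{t^2}{8}\,|z-B|^2 .
\end{equation}

\paragraph{The saddle point.}
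The derivative $g'$ tends to $+\infty$ at the right end of $I$. At the left
end it tends to $-\infty$ if $n_1>0$, and to $t(1+m_2)-m_1/t<0$ if $n_1=0$. So
$g'$ has a zero $r\in I$. At any such zero, take $B=r$ in eq.~\eqref{key} and
let $z\to r$ along the circle. Since $(z-r)^2/|z-r|^2\to-1$, we get
$g''(r)\ge t^2/4>0$. Every critical point in $I$ is thus a strict local
minimum, and $r$ is unique. We define
\begin{equation}
  \label{constants}
  c=g(r)=\min_Ig,\qquad \sigma=\Bigl(\tfrac12\,r^2g''(r)\Bigr)^{1/3}>0 .
\end{equation}
These are the constants of Ref.~\citen{HI}. Indeed the phase function used
there, which we call $\phi$, satisfies $z\phi'(z)=c-g(-z)$. Its double saddle
point in $-I$ is therefore $z_0=-r$, with $c=g(r)$, and the scale
$-z_0\,(\phi'''(z_0)/2)^{1/3}$ of that paper equals $\sigma$.

\paragraph{The contour.}
Fix $k\ge1$ and $\tau_1,\dots,\tau_k>0$, take $N_2$ large, and put
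\begin{equation*}
  \ep=\frac1{\sigma N_2^{1/3}},\qquad
  \xi_j=\ep\,(X_j-c\,N_2),\qquad q_a=\ee^{\ep\tau_a}.
\end{equation*}
After multiplication by $\prod_aq_a^{-2cN_2}$, eq.~\eqref{moment} reads
\begin{equation}
  \label{scaled}
  \mathbb E\sum_{\substack{j_1,\dots,j_k\\ \text{distinct}}}
  \ee^{2\sum_a\tau_a\xi_{j_a}}
  =\oint\!\cdots\!\oint
  \det\biggl(\frac{r\ep}{z_a-\ee^{-\ep(\tau_a+\tau_b)}z_b}\biggr)_{a,b=1}^k\
  \prod_{a=1}^k\Phi_a(z_a)\,\frac{\dd z_a}{2\pi\ii\,r\ep},
\end{equation}
where, by eq.~\eqref{g} and $N_2\,\ep=1/(\sigma^3\ep^2)$,
\begin{equation}
  \label{Phi}
  \Phi_a(z)=q_a^{-2cN_2}\,\frac{J(q_az)}{J(z/q_a)}
  =\exp\int_{-\tau_a}^{\tau_a}
  \frac{g(\ee^{\ep v}z)-c}{\sigma^3\ep^2}\,\dd v .
\end{equation}
For $B\in I$ let $\Gamma_B$ be the circle with diameter $[-1,B]$. Its center
is $(B-1)/2$ and its radius is $(B+1)/2$, so for $z,z'\in\Gamma_B$ and
$0<\gamma<1$ the triangle inequality gives
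\begin{equation}
  \label{separation}
  |z-\gamma z'|\ge(1-\gamma)\,\frac{B+1-|B-1|}{2}=(1-\gamma)\min(1,B).
\end{equation}
Let $B$ move from $1$ to $r$. The circles $\Gamma_B$ sweep out a compact set
which contains neither $0$ nor a pole of $g$. For large $N_2$ each $\Phi_a$ is
holomorphic near this set, and by eq.~\eqref{separation} the determinant is
holomorphic near each torus $\Gamma_B^{\,k}$. A holomorphic $k$-form in $k$
variables is closed, so the integral over $\Gamma_B^{\,k}$ does not depend on
$B$. We may thus take all the contours in eq.~\eqref{scaled} to be $\Gamma_r$.

\paragraph{Laplace's method.}
Parametrize $\Gamma_r$ by the signed arc length $r\ep u$ measured from the
point $r$. With $R=(r+1)/2$ this means
\begin{equation*}
  z=r+R\,\bigl(\ee^{\ii r\ep u/R}-1\bigr),\qquad
  \frac{\dd z}{2\pi\ii\,r\ep}=\ee^{\ii r\ep u/R}\,\frac{\dd u}{2\pi},\qquad
  r\ep|u|\le\pi R .
\end{equation*}
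For fixed $u$ and bounded $v$ we have
$\ee^{\ep v}z=r+r\ep(v+\ii u)+O(\ep^2)$. By eq.~\eqref{constants} and Taylor's
formula, the integrand in eq.~\eqref{Phi} tends to $(v+\ii u)^2$ uniformly in
$v$. Hence
\begin{equation*}
  \Phi_a(z_a)\to\ee^{2\tau_a^3/3-2\tau_au_a^2},\qquad
  \frac{r\ep}{z_a-\ee^{-\ep(\tau_a+\tau_b)}z_b}
  \to\frac1{\tau_a+\tau_b+\ii(u_a-u_b)} .
\end{equation*}
So the integrand of eq.~\eqref{scaled} tends pointwise to that on the right
side of eq.~\eqref{Airymoment}.

It remains to dominate it. By eq.~\eqref{separation} the entries of the
determinant are bounded uniformly in $N_2$ and in the $u_a$. For large $N_2$
and $|v|\le\tau_a$, we can apply eq.~\eqref{key} to the circle
$\ee^{\ep v}\Gamma_r$, which has $A=-\ee^{\ep v}$ and $B=r\ee^{\ep v}$. Using
$g'(r)=0$ and $|z-r|\ge\frac2\pi\,r\ep|u|$, we get on the whole of $\Gamma_r$
\begin{equation*}
  \re g(\ee^{\ep v}z)-c
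  \le g(r\ee^{\ep v})-c-\frac{t^2}8\,\ee^{2\ep v}|z-r|^2
  \le\ep^2\,(C-\delta u^2),
\end{equation*}
with constants $C,\delta>0$ independent of $N_2$, $u$ and $v$. Thus
$|\Phi_a(z)|\le\exp\bigl(2\tau_a(C-\delta u^2)/\sigma^3\bigr)$. Dominated
convergence and eq.~\eqref{Airymoment} now give, for all
$\tau_1,\dots,\tau_k>0$,
\begin{equation}
  \label{Laplace}
  \lim_{N_2\to\infty}
  \mathbb E\sum_{\substack{j_1,\dots,j_k\\ \text{distinct}}}
  \ee^{2\sum_a\tau_a\xi_{j_a}}
  =\int_{\mathbb R^k}\ee^{2\sum_a\tau_ax_a}
  \det\bigl(\KA(x_a,x_b)\bigr)_{a,b=1}^k\,\dd x .
\end{equation}

\paragraph{The first walker.}
We use the continuity theorem for moment generating functions: if the Laplace
transforms of finite measures on $\mathbb R^k$ converge, near the origin, to
the finite Laplace transform of a measure, then the measures converge weakly
to that measure. (See Ref.~\citen{Cur} for $k=1$; the Cram\'er--Wold device
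gives the general case.) By eq.~\eqref{Laplace} with all $\tau_a$ near $1/2$,
it follows that
\begin{equation*}
  \mathbb E\sum_{\substack{j_1,\dots,j_k\\ \text{distinct}}}
  \ee^{\sum_a\xi_{j_a}}\,\delta_{(\xi_{j_1},\dots,\xi_{j_k})}
  \ \longrightarrow\
  \ee^{\sum_ax_a}\det\bigl(\KA(x_a,x_b)\bigr)_{a,b=1}^k\,\dd x
\end{equation*}
weakly. Integrate the function $\ee^{-\sum_ax_a}\,\mathbf 1_{(s,\infty)^k}(x)$,
which is bounded and almost everywhere continuous. If $Y$ denotes the number
of $j$ with $\xi_j>s$, we get $\mathbb E\binom Yk\to f_k(s)$ for every $k$.
Finally, the Bonferroni inequalities state that
\begin{equation*}
  \sum_{k=0}^{2n+1}(-1)^k\,\mathbb E\binom Yk
  \le\Prob(Y=0)\le
  \sum_{k=0}^{2n}(-1)^k\,\mathbb E\binom Yk .
\end{equation*}
Let first $N_2\to\infty$ and then $n\to\infty$. By eq.~\eqref{F2} both bounds
tend to $F_2(s)$. Since $Y=0$ means $\xi_1=\ep(L_1-cN_2)\le s$, we have proved
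the following.

\medskip
\noindent\textbf{Theorem.}
\emph{Fix $0<t<1$ and nonnegative ratios $m_1,n_1,m_2$
satisfying~\eqref{hyp}, and define $c$ and $\sigma$ by eq.~\eqref{constants}.
Then for every real $s$}
\begin{equation*}
  \lim_{N_2\to\infty}
  \Prob\biggl(\frac{L_1-c\,N_2}{\sigma\,N_2^{1/3}}\le s\biggr)=F_2(s).
\end{equation*}

\section{Special Cases}
\label{sec:cases}

In the three examples of Ref.~\citen{HI} the equation $g'(r)=0$ is solved at
once, which gives a check on the constants.

\subsection{Meixner Ensemble}

For $m_1=m_2=0$ and $n_1>0$ we have $r=(\sqrt{n_1}+t)/(1+t\sqrt{n_1})$, and
\begin{equation*}
  c=\frac{2t\sqrt{n_1}+(n_1+1)\,t^2}{1-t^2},\qquad
  \sigma^3=\frac{t\,(\sqrt{n_1}+t)^2\,(1+t\sqrt{n_1})^2}
  {\sqrt{n_1}\,(1-t^2)^3}.
\end{equation*}
This is Johansson's limit theorem~\cite{Joh00}.

\subsection{Krawtchouk Ensemble}

For $n_1=m_2=0$ and $m_1>t^2$, the case studied in Refs.~\citen{Joh01,GTW}, we
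have $r=(\sqrt{m_1}-t)/(1+t\sqrt{m_1})$, and
\begin{equation*}
  c=\frac{2t\sqrt{m_1}+(m_1-1)\,t^2}{1+t^2},\qquad
  \sigma^3=\frac{t\,(\sqrt{m_1}-t)^2\,(1+t\sqrt{m_1})^2}
  {\sqrt{m_1}\,(1+t^2)^3}.
\end{equation*}
Here $r$ can be smaller than $t$, and then the circle $|z|=r$ does not enclose
the pole $-t$. This is why our contour passes through $-1$ instead of being
centered at the origin.

\subsection{Symmetric Case}

For $m_1=m_2=m$ and $n_1=1$ we have $g(z)=g(1/z)$. Hence $r=1$, the contour
does not move at all, and
\begin{equation*}
  c=\frac{2mt}{1+t}+\frac{2t}{1-t},\qquad
  \sigma^3=\frac{mt\,(1-t)}{(1+t)^3}+\frac{t\,(1+t)}{(1-t)^3}.
\end{equation*}

\section{Conclusion and Discussion}

We have proved the limit theorem of Ref.~\citen{HI} under its original
assumptions~\eqref{hyp}, with one argument for both $n_1>0$ and $n_1=0$. Apart
from textbook facts, the only result quoted is the exact
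formula~\eqref{Okounkov}. It takes the place of the Gessel formula, the strong
Szeg\H{o} theorem and the Borodin--Okounkov identity~\cite{BO}, the last of
which was itself first derived from it.

The analysis is short for two reasons. First, the kernel contains $J$ and
$1/J$ separately, and each of them needs its own descent curve for a sum of
logarithms. In the exponential moments they occur only through
$J(qz)/J(z/q)$, which in effect differentiates the phase. The double saddle
point becomes a simple one, the logarithms become M\"obius maps, and the real
parts of all these maps are largest at the same point of the same circle.
Second, we take limits of positive measures. The continuity theorem then does
the work of the tail bounds on the kernel, and the Bonferroni inequalities
allow us to treat one $k$ at a time. No trace norm estimate, and no bound on
the moments uniform in $k$, is needed. On the other hand, the argument gives
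neither the asymptotics of the kernel itself nor a rate of convergence.

\end{document}
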